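\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\BR}{\operatorname{BR}}
\newcommand{\EoP}{\operatorname{EoP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}

\title{Counteracting an Arbitrary Follower and the Cost of Keeping Him Honest}
\author{Claude}
\date{Autonomous unpublished manuscript}
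\maketitle

\begin{abstract}
A leader who learns her commitment in a Stackelberg game can be misled by a follower who imitates other payoffs. We study what she can guarantee by committing to a \emph{policy} when the follower may have, and may report, any payoff matrix. Consider $m\times n$ games with nonnegative leader payoffs, the largest of which is $H$ times her maximin utility. We first show that policies under which every type is truthful can fail completely, even if they are randomized: in some $2\times3$ games they secure only the trivial $1/H$ fraction of the Stackelberg value. They also fail to induce a target action that can be made a best response by a margin of $1/(2n)$ of the follower's payoff range. Their best worst-case success probability is $\Theta(m^{-(n-1)})$ for fixed $n$, which blind guessing attains too, and it is exponentially small when $m=2(n-1)$. We then give a randomized policy that invites the follower to lie. It induces the target action with probability at least $1/m$, and a version of it secures a $1/\bigl(m(1+\ln(H/m))\bigr)$ fraction of the Stackelberg value against every type, in every game with $H\ge m$. For $m\ge2$ and $n\ge3$, this worst-case bound is optimal up to a factor of $4$, and up to $1+o(1)$ as $H/m\to\infty$. Against each nondegenerate type, the guarantee also holds in the limit of long repeated play, where there are no reports and the follower acts freely.
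\end{abstract}

\section{Introduction}

In a Stackelberg game, a leader commits to a strategy and a follower responds to it. The model underlies deployed systems for allocating security resources~\cite{tambe}, where the leader seldom knows the follower's payoffs. A well-studied remedy is to learn the optimal commitment from the follower's responses~\cite{letchford,blum,peng}.

Gan, Guo, Tran-Thanh, An and Wooldridge~\cite{source} showed that this remedy is fragile. In a security game, the attacker does best by imitating payoffs that lead the defender to her maximin strategy, which she could have played without learning anything. They proposed that the leader commit to a \emph{policy}, which says what she will play for each type she might learn. They measured a policy by its \emph{efficiency} (EoP), the smallest fraction of the Stackelberg value that it retains against any type. For security games with finitely many types they computed an optimal deterministic policy, and it turned out to be incentive compatible. For unknown types they gave a heuristic without a guarantee, and they left other Stackelberg games to future work. Birmpas et al.~\cite{birmpas} later solved the follower's problem in general games with unrestricted reports, and asked for countermeasures and for tight bounds on the leader's loss in that model.

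We determine, up to a constant factor, the best EoP that can be guaranteed in general games when nothing is known about the follower. We also show that no incentive compatible policy can provide this guarantee. Let the leader have $m\ge2$ actions and the follower $n\ge2$. Let her payoffs be nonnegative, with the largest equal to $H$ times her positive maximin utility, so that ignoring the follower gives EoP at least $1/H$. Define
\begin{equation}\label{eq:P}
P_d(H)=\begin{cases}H,&\text{if }H\le d,\\ d\,\bigl(1+\ln(H/d)\bigr),&\text{if }H>d.\end{cases}
\end{equation}
Our contributions are the following.
(i) We bound the EoP of all schemes that keep every type \emph{honest}, in the weak sense that he never needs to play a strictly dominated action. They include all randomized incentive compatible policies. Already in $2\times3$ games their EoP can be stuck at $1/H$ (Theorem~\ref{thm:collapse}). When the leader only wants to induce one action, and it is inducible by a clear margin, they beat blind guessing by at most a factor depending on $n$ (Theorem~\ref{thm:blind}).
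(ii) We give a randomized policy with EoP at least $1/P_m(H)$ in every game (Theorem~\ref{thm:main}). Under it, the follower profits from pretending to be more cooperative than he is. The parameter $m$ can be replaced by a rank of the type set, which is at most $k+1$ in security games with additive attacker payoffs and attacks on up to $k$ targets.
(iii) For all $m\ge 2$, $n\ge3$ and $H$, there is a game in which no policy or learning algorithm beats this bound by more than a factor of $4$. The factor tends to $1$ as $H/m$ grows. Against a stronger benchmark, the best policy of a fully informed leader, our policy is within a factor of $4$ of optimal in \emph{every} game (Theorem~\ref{thm:tight}).
(iv) The guarantee does not depend on the follower staying in character. Against each nondegenerate type, it is attained in the limit of an undiscounted repeated game without reports (Theorem~\ref{thm:repeated}).

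\paragraph{Additional Related Work}
Policies, including randomized ones, were introduced in~\cite{imitative} for a prior over finitely many types. There, the best randomized incentive compatible policy is computable in polynomial time, while the best unrestricted one is hard to approximate. Nguyen and Xu~\cite{nguyen} also study imitation in security games. If the follower reports a type and then responds freely, one obtains the coordination mechanisms of~\cite{myerson82,generalized}, to which our negative results apply. For persuasion with two receiver actions, Kolotilin et al.~\cite{kolotilin} show that reports do not help in a linear model, and Babichenko et al.~\cite{babichenko} bound the regret of a sender who has neither a prior over the receiver's payoffs nor a report. In repeated games, the Stackelberg value can be learned from a follower who discounts the future~\cite{haghtalab}, but in general not from a patient one~\cite{knowledge}. Closest to our repeated model, Arunachaleswaran, Collina and Schneider~\cite{pareto,unknown} describe learning algorithms by \emph{menus} and optimize them against finitely many types. We use their menu viewpoint, as well as their idea of backing an offer with an approachability strategy.

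Several other ingredients have precedents. Accepting any proposal above a threshold is a standard rule in delegation~\cite{armstrong,kleinberg}. Thresholds with density proportional to $1/z$ come from pricing without a prior~\cite{bergemann,eren}, and our matching bound uses the envelope argument of auction theory~\cite{myerson81}. Our threat strategy combines proportional fairness~\cite{kelly} with the barrier given by the characteristic function of a cone~\cite{guler}. The counter in Theorem~\ref{thm:blind} adapts the short linear description of lexicographic segments of the cube~\cite{laurent}.

\section{Stackelberg Game Preliminaries}

The leader (she) has a known payoff matrix $L\in\R_{\ge0}^{m\times n}$, where $m,n\ge2$. The payoff matrix $F\in\R^{m\times n}$ of the follower (he) is his \emph{type}. It lies in a set $\Theta$, which is all of $\R^{m\times n}$ unless we say otherwise. For a matrix $A$ and a mixed strategy $\xx\in\Delta_m$, write $A(\xx,j)=\sum_i x_iA_{ij}$. Let $\BR_F(\xx)=\arg\max_jF(\xx,j)$. The leader's utility in a \emph{strong Stackelberg equilibrium} (SSE) on type $F$, her largest payoff, and her maximin utility are
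\[
\hat u(F)=\max_{\xx\in\Delta_m,\ j\in\BR_F(\xx)}L(\xx,j),\qquad
U=\max_{i,j}L_{ij},\qquad
v=\max_{\xx}\min_jL(\xx,j).
\]
Whenever we use $H=U/v$, we assume $v>0$.

Let $\Phi$ be the set of distributions over the $mn$ cells, and write $A(\phi)=\sum_{i,j}\phi_{ij}A_{ij}$ for $\phi\in\Phi$. The product of $\xx\in\Delta_m$ and $\yy\in\Delta_n$ is $\xx\otimes\yy\in\Phi$. We identify a lottery over \emph{outcomes} $(\xx,j)$ with the expectation of $\xx\otimes\ee_j$.

Following~\cite{source,imitative}, learning is modeled by a report, after which the follower acts as the reported type would. A \emph{policy} $\pi$ maps each report $R\in\R^{m\times n}$ to a lottery over outcomes $(\xx,j)$ with $j\in\BR_R(\xx)$. Every matrix may be reported, even if $\Theta$ is smaller. The policy is \emph{incentive compatible} (IC) if $F(\pi(F))\ge F(\pi(R))$ for all matrices $F$ and $R$. The leader may also draw a policy at random and announce it before the report.

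We consider \emph{learning algorithms} as well. In each of $T$ rounds, the algorithm picks $\xx_t$ from the history, possibly at random, and the follower sees $\xx_t$ and picks any action $j_t$. He knows the algorithm, and both players care about their expected average payoff. The following notion covers both models.

\begin{Definition}[\textbf{Menu}]
A \emph{menu} is a compact set $M\subseteq\Phi$ that contains a point $\phi$ with $L(\phi)\le v$. A type-$F$ follower obtains $h(F)=\max_{\phi\in M}F(\phi)$, and the maximizers are his \emph{optimal points}. The leader obtains $u_M(F)$, the largest value of $L$ on these points.
\end{Definition}

The menu of a policy is the closure of the set of distributions that the follower can bring about. For a learning algorithm, we do the same with the expectation of $\frac1T\sum_t\xx_t\otimes\ee_{j_t}$. In both cases, behaving as the zero-sum type $-L$ yields a point with $L(\phi)\le v$.\footnote{A policy drawn and announced at random can be replaced by a single policy with the same menu $M$. Every action is a best response for a constant matrix, so we can map the constant matrices onto $M$, and map each other report to its average lottery.}

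Besides $\hat u$, we use a more demanding benchmark. Let $\ol F=\max_{i,j}F_{ij}$ and $\ul F=\min_{\xx}\max_jF(\xx,j)$, and put
\[
w(F)=\max\{L(\phi):\phi\in\Phi,\ F(\phi)\ge\ul F\}\ \ge\ \hat u(F).
\]
No policy or learning algorithm earns more than $w(F)$, since the follower secures $\ul F$ by best responding. A leader who knows $F$ earns exactly $w(F)$ by offering the maximizer and otherwise holding him to $\ul F$; compare~\cite{zuo,collina}. We call $F$ \emph{nondegenerate} if $\ul F<\ol F$. This fails only when some action pays $\ol F$ whatever the leader does.

\begin{Definition}[\textbf{EoP}]
The \emph{efficiency} of a menu~\cite{source} and its \emph{strong efficiency} are
\[
\EoP(M)=\inf_{F\in\Theta}\frac{u_M(F)}{\hat u(F)}\qquad\text{and}\qquad
\EoP^+(M)=\inf_{F\in\Theta}\frac{u_M(F)}{w(F)}\ \le\ \EoP(M),
\]
where types with a zero denominator are left out. The efficiency of a policy or algorithm is that of its menu.
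\end{Definition}

\begin{Example}\label{exp:game}
In the following game the leader wants action $0$, and the type $F_t$ depends on a parameter $t\in(0,1)$.
\begin{center}\small
\begin{tabular}{l|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{\emph{action} $0$}&\multicolumn{1}{c}{\emph{action} $1$}&\multicolumn{1}{c}{\emph{action} $2$}\\\cline{2-4}
\emph{top}&$H,\ \ 0$&$1,\ \ t$&$1,\ \ -t$\\\cline{2-4}
\emph{bottom}&$H,\ \ 0$&$1,\ \ t-1$&$1,\ \ 1-t$\\\cline{2-4}
\end{tabular}
\end{center}
If the leader plays \emph{bottom} with probability $x$, the three actions give the follower $0$, $t-x$ and $x-t$. She induces action $0$ by playing $x=t$. Thus, for $H>1$, we have $\hat u(F_t)=H$ and $v=1$.
\end{Example}

\section{Keeping the Follower Honest}

We start with the approach that succeeds for finitely many types in~\cite{source}, which is to remove the incentive to lie. A deterministic policy cannot get far.

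\begin{Example}
In Example~\ref{exp:game}, take the report obtained from $F_{1/2}$ by lowering the payoff of action $0$ to $-2$. A deterministic policy answers it with action $1$ and $x\le\frac12$, or with action $2$ and $x\ge\frac12$. In the first case, this report gives every $F_t$ with $t>\frac12$ a positive utility. In the second, it does so for $t<\frac12$. These types avoid action $0$, so the EoP is $1/H$.
\end{Example}

Randomization does not help as long as the follower is to behave honestly. We prove this for a weak notion of honesty. Action $j$ is \emph{strictly dominated} for $F$ if some $j'$ has $F_{ij'}>F_{ij}$ for all $i$.

\begin{Definition}[\textbf{Honest menu}]
A menu is \emph{$\epsilon$-honest} if every $F\in\R^{m\times n}$ has an optimal point that puts probability at most $\epsilon$ on actions strictly dominated for $F$. It is \emph{honest} if this holds with $\epsilon=0$.
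\end{Definition}

Three kinds of schemes fall under this definition. First, IC policies are honest, as are learning algorithms against which myopic best responses are always optimal. Second, suppose that the leader commits to a strategy after an arbitrary exchange of messages, and the follower is then free to switch to his true best response. This is the possibility set aside in~\cite{source}, and it always gives an honest menu. Third, a learning algorithm that ignores the follower's actions after the first $\epsilon T$ rounds is $\epsilon$-honest. Note that honesty is required for all matrices. The results below therefore do not conflict with IC policies being optimal on restricted type sets.

For a nonempty set $J$ of follower actions, let $v(J)=\max_{\xx}\min_{j\in J}L(\xx,j)$ be the maximin utility when the follower is confined to $J$. All proofs that are omitted or only sketched are given in full in the appendix.

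\begin{Theorem}\label{thm:collapse}
Let $L_{i_0j_0}=U>0$, and let $J_1,J_2$ be disjoint nonempty sets of follower actions that do not contain $j_0$. Every honest menu has EoP at most $\max\{v(J_1),v(J_2)\}/U$. In particular, no honest menu has EoP above $1/H$ when $L$ is as in Example~\ref{exp:game}.
\end{Theorem}

\begin{proof}[Proof sketch]
We use a line of types for which $j_0$ is a best response only near a tie between $J_1$ and $J_2$. The probability of $j_0$ is bounded by a second difference of the follower's utility along the line. These differences telescope, so some type almost never plays $j_0$. Within $J_1$ and within $J_2$, this type acts as a zero-sum opponent.
\end{proof}

The types in this proof make $j_0$ only barely inducible, so one may ask whether a margin restores the value of honest learning. Consider the \emph{inducement game}, in which the follower's actions are $0,\dots,n-1$ and the leader gets $1$ from action $0$ and nothing otherwise. Call a nonconstant type $F$ \emph{persuadable} if some $\xx$ satisfies
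\[
F(\xx,0)\ \ge\ F(\xx,j)+\frac{1}{2n}\Bigl(\max_{i,j'}F_{ij'}-\min_{i,j'}F_{ij'}\Bigr)\qquad\text{for all }j\ne0 .
\]
The \emph{success rate} of a menu is the infimum of $u_M(F)$ over persuadable types, that is, its EoP on these types.

\begin{Theorem}\label{thm:blind}
Let $m\ge n-1$ and $N=\lfloor m/(n-1)\rfloor$. In the inducement game:
\begin{itemize}
\item[(i)] every $\epsilon$-honest menu has success rate at most $(2n-1)\bigl(N^{-(n-1)}+\epsilon\bigr)$;
\item[(ii)] there is an IC policy that draws $\xx$ without looking at the report and has success rate at least $\bigl((2n+2)m\bigr)^{-(n-1)}$.
\end{itemize}
\end{Theorem}

\begin{proof}[Proof sketch]
For (i), we arrange $N^{n-1}$ persuadable types like the states of a counter. To advance the counter, we raise the payoff of action $0$, copy its column to another action, and overwrite the columns that have become redundant. The first step raises the follower's utility in proportion to the probability of action $0$. In an honest menu the other steps cannot lower it. His utility is bounded, so some step must have a tiny gain.
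\end{proof}

For fixed $n$, the best honest success rate is thus of order $m^{-(n-1)}$, and listening to the follower gains only a constant factor. For $m=2(n-1)$, the rate is at most $(m+1)2^{-m/2}$.

\section{Letting the Follower Lie --- The Posted-Utility Policy}

The outcomes that a policy may prescribe depend on the report, so the revelation principle does not apply, much as in models of partial verification~\cite{green}. The leader can exploit this. In Example~\ref{exp:game}, suppose that she accepts any lottery that pays her at least $(H+1)/2$, and otherwise plays $x=\frac12$. A type with $t\ge\frac12$ gets $t-\frac12$ by declining. He gets the larger amount $t/2$ from an even mixture of action $0$ and his favorite cell. The case $t<\frac12$ is symmetric, so every $F_t$ accepts. The mixture consists of best responses of the type $F_t+\beta L$ for a suitable $\beta>0$, so he can ask for it by pretending to care about the leader.

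\paragraph{A Threat That Works against All Types}
In general, the leader needs a fallback that hurts every type, although she does not know what hurts him. The strength of such a threat depends on the following parameter. Say that $\Theta$ has \emph{rank at most $d$} if, for each action $j$, the $j$-th columns of its types and the all-ones vector $\one$ span a space of dimension at most $d$. Every $\Theta$ has rank at most $m$. Given $\Theta$ and $d$, let
\[
K=\Bigl\{\phi\in\Phi:\ F(\phi)\le\ol F-\tfrac1d\bigl(\ol F-\ul F\bigr)\text{ for all }F\in\Theta\Bigr\}.
\]
This closed convex set consists of the distributions that cost every type at least $1/d$ of what an informed leader could make him lose.

\begin{Lemma}\label{lmm:threat}
Let $\Theta$ have rank at most $d$. For each $\yy\in\Delta_n$ there is an $\xx\in\Delta_m$ with $\xx\otimes\yy\in K$. Moreover, for each report $R$ there is a point $\tau(R)=\xx\otimes\yy\in K$ with $\yy$ supported on $\BR_R(\xx)$.
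\end{Lemma}

For $d=m$, the uniform strategy $\xx$ always works, because it puts at least $1/m$ times as much weight on each action as any other strategy does. The lemma says that the loss of $m$ can be replaced by $d$, even though different follower actions may be sensitive to entirely different features of the leader's strategy.

\paragraph{Posting a Utility}
For $z>0$, the \emph{posted-utility policy} $\pi_z$ is given by Steps 2 and 3 of Algorithm~\ref{alg:posted}. It is a valid policy, because a cell $(i,j)$ at which $R$ is largest has $j\in\BR_R(\ee_i)$.

\begin{algorithm}[t]
\caption{The posted-utility policy with a random threshold.}\label{alg:posted}
\begin{enumerate}[leftmargin=1em]
\item Let $P=P_d(H)$. With probability $\min\{1,d/P\}$, play a maximin strategy whatever the report is, and stop. Otherwise draw $z\in[v,U/d]$ with density proportional to $1/z$, and announce it.
\item Receive a report $R$, and let $A(R)$ be the set of cells at which $R$ is largest.
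\item If some cell of $A(R)$ has $L_{ij}\ge z$, play a lottery $\phi$ on $A(R)$ that minimizes $L(\phi)$ subject to $L(\phi)\ge z$. Otherwise play the threat $\tau(R)$.
\end{enumerate}
\end{algorithm}

\begin{Lemma}\label{lmm:posted}
Let $\Theta$ have rank at most $d$, and let $F\in\Theta$ satisfy $w(F)\ge dz>0$. Then, for some $\beta\ge0$, the report $F+\beta L$ is optimal against $\pi_z$ and gives the leader at least $z$. If $F$ is nondegenerate and $w(F)>dz$, every optimal report gives her at least $z$.
\end{Lemma}

The leader is now in the position of a seller whose buyer has the unknown value $w(F)/d$, and she can post a random price.

\begin{Theorem}\label{thm:main}
In every game with $v>0$, and for every type set of rank at most $d$, Algorithm~\ref{alg:posted} has
\[
\EoP\ \ge\ \EoP^+\ \ge\ 1/P_d(H).
\]
In particular, with $d=m$ it has EoP at least $1/P_m(H)$ on the set of all types.
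\end{Theorem}

\begin{proof}
If $H\le d$, the leader always plays a maximin strategy and gets at least $v\ge w(F)/H$. Let $H>d$. Since $\int_v^{U/d}\frac{d}{Pz}\,\mathrm{d}z=1-d/P$, the threshold has unconditional density $d/(Pz)$. The follower sees $z$ before reporting, so he loses nothing by using the report of Lemma~\ref{lmm:posted} whenever $z\le w(F)/d$. Other thresholds give the leader at least $0$. Her utility is therefore at least
\[
\frac{dv}{P}+\int_v^{\max\{v,\,w(F)/d\}}z\cdot\frac{d}{Pz}\,\mathrm{d}z=\frac{\max\{dv,\,w(F)\}}{P}.\qedhere
\]
\end{proof}

For $d=m$, the algorithm needs one maximin computation and then $O(mn)$ operations per report. A smaller rank matters when $m$ is huge, as it is in security games. Let the defender's actions be an arbitrary family of sets of covered targets. Let each attack hit at most $k$ targets, and let the attacker collect at each of them a reward if it is uncovered and a penalty if it is covered. Each column of his matrix is a linear combination of $\one$ and at most $k$ coverage indicators. Theorem~\ref{thm:main} then gives EoP at least $1/P_{k+1}(H)$, for any number of targets and any scheduling constraints.

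In the inducement game a single threshold suffices. Together with Theorem~\ref{thm:blind}, the next result shows that honesty can cost a factor exponential in the number of actions.

\begin{Corollary}
In the inducement game, $\pi_{1/m}$ with $d=m$ has success rate at least $1/m$, and no menu has success rate above $4/(3m)$.
\end{Corollary}

\begin{proof}
Persuadable types have $w(F)=1$, so the first claim follows from Lemma~\ref{lmm:posted}. For the second, $v=0$, so every menu has a point that avoids action $0$. Some row $i$ has probability at most $1/m$ at this point. Consider the persuadable type who gets $-\frac34$ from action $0$, and from any other action gets $-1$ in row $i$ and $0$ elsewhere. He secures $-1/m$, so he plays action $0$ with probability at most $4/(3m)$.
\end{proof}

\section{Optimality and Implementation}

\subsection{Optimality against Unrestricted Types}

Both the factor $m$ and the logarithm in Theorem~\ref{thm:main} are needed. The next theorem concerns all menus, so it covers all policies and all learning algorithms with any horizon.

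\begin{Theorem}\label{thm:tight}
Let $m\ge2$ and $\Theta=\R^{m\times n}$.
\begin{itemize}
\item[(i)] In every game with $v>0$, every menu has $\EoP^+\le4/P_m(H)$.
\item[(ii)] For every $n\ge3$ and $H\ge1$, there is a game with $U/v=H$ in which every menu has $\EoP\le4/P_m(H)$. As $H/m\to\infty$, the constant $4$ can be replaced by $1+o(1)$.
\end{itemize}
\end{Theorem}

\begin{proof}[Proof sketch]
When the follower poses as the zero-sum type, some leader action is rarely played. Consider types who dislike this action and otherwise just want the leader's utility to be low. Posing as zero-sum costs them little. So all that the leader can sell them is relief from an event of probability about $1/m$, and she does not know how much they value it.
\end{proof}

By part (i), the best strong efficiency of a game is determined up to a factor of $4$ by the two numbers $m$ and $H$.

\subsection{Beyond Reports}

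A policy presumes that the follower can name a matrix and will then act on it. Repeated play makes both assumptions unnecessary.

\begin{Theorem}\label{thm:repeated}
Let $v>0$ and let $\Theta$ have rank at most $d$. There are learning algorithms, one for each horizon $T$, with the following property. For each fixed nondegenerate $F\in\Theta$ and any optimal play of the follower, the leader's expected average utility is at least $w(F)/P_d(H)-o(1)$ as $T\to\infty$.
\end{Theorem}

The algorithm lets the follower name a lottery through his first few actions. It follows that lottery for as long as he does, and turns to the threat if he deviates. By Theorem~\ref{thm:blind}, it matters that the leader keeps reacting. In the inducement game, an algorithm that learns for $o(T)$ rounds and then commits has success rate at most $(2n-1)N^{-(n-1)}+o(1)$.

\section{Conclusion}

Against a follower with arbitrary payoffs, the best EoP that can be guaranteed in games with $m\ge2$ and $n\ge3$ is $1/P_m(H)$, up to a constant factor. A posted utility attains it, while policies that keep every type honest can guarantee only $1/H$. Two questions remain. For type sets of rank below $m$, our threat comes from a fixed point theorem, and we have not shown that it can be computed efficiently. Also, the rate of convergence in Theorem~\ref{thm:repeated} depends on the type, and we do not know how long a horizon is needed.

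\clearpage
\appendix
\section*{\LARGE Appendix}

\section{Honest Menus}

For any menu, $h$ is a maximum of linear functions whose coefficients form probability distributions. It is therefore convex, nondecreasing in each entry, and $1$-Lipschitz in the norm $\|A\|=\max_{i,j}|A_{ij}|$.

\begin{Lemma}\label{lmm:redundant}
Let $M$ be an $\epsilon$-honest menu.
\begin{itemize}
\item[(i)] Suppose that $F$ and $F'$ agree outside a set $J$ of columns, and each column of $F$ in $J$ is entrywise at most some column of $F$ outside $J$. Then $h(F')\ge h(F)-\epsilon\|F-F'\|$.
\item[(ii)] If $\epsilon=0$ and $\phi$ is any optimal point of $F$, then each action used by $\phi$ is a best response of $F$ to the conditional distribution of the row given that action.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $F_\eta$ be $F$ with $\eta>0$ subtracted from every entry in the columns of $J$. These columns are now strictly dominated, so $F_\eta$ has an optimal point $\phi$ with probability at most $\epsilon$ on $J$. Hence $h(F')\ge F'(\phi)\ge h(F_\eta)-\epsilon\|F_\eta-F'\|$. Let $\eta\to0$.

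(ii) For $j\ne j'$, let $G$ be $F$ with column $j$ replaced by a copy of column $j'$. By (i) with $J=\{j\}$, we have $F(\phi)=h(F)\ge h(G)\ge G(\phi)$. This says that $\sum_i\phi_{ij}F_{ij}\ge\sum_i\phi_{ij}F_{ij'}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}

\begin{proof}
Let $\sv=\one-\ee_{i_0}\in\R^m$. For $t\in[0,1]$ and $\cc\in\R^m$, let $G(t,\cc)$ be the type whose column $j$ is
\[
t\one-\sv\ \text{ if }j\in J_1,\qquad
\sv-t\one\ \text{ if }j\in J_2,\qquad
\cc\ \text{ if }j=j_0,\qquad
-2\cdot\one\ \text{ otherwise}.
\]
The function $h_0(t)=h(G(t,-2\cdot\one))$ is $1$-Lipschitz. Fix an integer $Q\ge2$, and put $\gamma=1/Q^2$, $\eta=\gamma/(QU)$ and $t_r=r\gamma$. For $r=1,\dots,Q$, let
\[
F^r=G\bigl(t_r,\tfrac\gamma2\one\bigr)-\eta L .
\]
Let $\phi^r$ be the optimal point of $F^r$ that is best for the leader, and let $q_r$ be its probability of action $j_0$.

\paragraph{Some $q_r$ is small.}
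Comparing columns shows that
\[
G(t_r,\gamma\one)=\tfrac12\,G\bigl(t_{r+1},\,t_{r+1}\one-\sv\bigr)+\tfrac12\,G\bigl(t_{r-1},\,\sv-t_{r-1}\one\bigr).
\]
In both types on the right, column $j_0$ duplicates another column. Convexity and Lemma~\ref{lmm:redundant}(i) give
\[
h(G(t_r,\gamma\one))\le\tfrac12h_0(t_{r+1})+\tfrac12h_0(t_{r-1}).
\]
On the other hand, evaluating $G(t_r,\gamma\one)$ at $\phi^r$ and using $0\le L_{ij}\le U$ gives
\[
h(G(t_r,\gamma\one))\ge h(F^r)+\tfrac\gamma2q_r\ge h_0(t_r)-\eta U+\tfrac\gamma2q_r .
\]
Therefore $\gamma q_r\le h_0(t_{r+1})-2h_0(t_r)+h_0(t_{r-1})+2\gamma/Q$. Summing over $r$,
\[
\gamma\sum_{r=1}^Qq_r\le\bigl(h_0(t_{Q+1})-h_0(t_Q)\bigr)-\bigl(h_0(t_1)-h_0(t_0)\bigr)+2\gamma\le4\gamma .
\]
Fix an $r$ with $q_r\le4/Q$.

\paragraph{The efficiency on $F^r$.}
We apply Lemma~\ref{lmm:redundant}(ii) to $\phi^r$. Actions outside $J_1\cup J_2\cup\{j_0\}$ are strictly dominated, so they are not used. Suppose that $j\in J_1$ is used, with conditional row distribution $\xx$. The columns of $F^r$ in $J_1$ differ only through the term $-\eta L$, so $L(\xx,j)=\min_{j'\in J_1}L(\xx,j')\le v(J_1)$. The same holds for $J_2$. Hence
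\[
u_M(F^r)\le\max\{v(J_1),v(J_2)\}+4U/Q .
\]
Now take any $\xx$ with $x_{i_0}=1-t_r$. Against it, action $j_0$ pays $F^r$ at least $\gamma/2-\gamma/Q\ge0$, and every other action pays at most $0$. So $\hat u(F^r)\ge(1-t_r)U\ge(1-1/Q)U$. Letting $Q\to\infty$ proves the bound. In Example~\ref{exp:game}, take $J_1=\{1\}$ and $J_2=\{2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blind}}

\begin{proof}
Let $\ell=n-1$.

\paragraph{Part (i).}
Label $\ell N$ of the rows by pairs $(b,s)$, where $b\in\{1,\dots,\ell\}$ and $s\in\{1,\dots,N\}$. For each $a\in\{1,\dots,N\}^\ell$, define the sets of rows
\begin{align*}
B^a_0&=\{(b,s):s>a_b\},\\
B^a_j&=\{(b,s):b<j,\ s>a_b\}\cup\{(j,s):s\ge a_j\}\qquad(j=1,\dots,\ell).
\end{align*}
Let $G^a$ have entry $-1$ in cell $(i,j)$ if $i\in B_j^a$, and $0$ otherwise. Let $\delta=1/(2\ell)$, and obtain $F^a$ from $G^a$ by subtracting $\delta$ from every entry of column $0$.

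Each $F^a$ is persuadable. Indeed, consider the uniform distribution on the $\ell$ rows $(b,a_b)$. The set $B_0^a$ contains none of them, and each other $B_j^a$ contains exactly one. So action $0$ pays $-\delta$ and all others pay $-2\delta$. The payoff range is at most $1+\delta$, and $\delta/(1+\delta)=1/(2n-1)$.

Let $q_a=u_M(F^a)$, which is the probability of action $0$ at an optimal point of $F^a$. Evaluating $G^a$ at this point gives
\begin{equation}\label{eq:raise}
h(G^a)\ge h(F^a)+\delta q_a .
\end{equation}
We claim that, if $a'$ is the lexicographic successor of $a$, then
\begin{equation}\label{eq:carry}
h(F^{a'})\ge h(G^a)-\epsilon(1+\delta).
\end{equation}
Let $p$ be the last position with $a_p<N$, so that $a'=(a_1,\dots,a_{p-1},a_p+1,1,\dots,1)$. Since $a_b=N$ for $b>p$, we have $B_0^a=\{(b,s):b\le p,\ s>a_b\}$. It follows that
\[
B_j^{a'}=B_j^a\ \text{ for }1\le j<p,\qquad B_p^{a'}=B_0^a,\qquad B_j^a\supseteq B_0^a\ \text{ for }j\ge p .
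\]
Let $G'$ be $G^a$ with column $p$ replaced by a copy of column $0$. No entry decreases, so $h(G')\ge h(G^a)$. The types $G'$ and $F^{a'}$ agree on columns $1,\dots,p$, and every other column of $G'$ is entrywise at most its column $p$. Also $\|G'-F^{a'}\|\le1+\delta$. Lemma~\ref{lmm:redundant}(i) now gives~\eqref{eq:carry}.

Chain \eqref{eq:raise} and \eqref{eq:carry} through all $N^\ell$ values of $a$. All values of $h$ involved lie in $[-(1+\delta),0]$, so
\[
\delta\sum_aq_a\le(1+\delta)\bigl(1+\epsilon N^\ell\bigr).
\]
Hence some $q_a$ is at most $(2n-1)(N^{-\ell}+\epsilon)$.

\paragraph{Part (ii).}
The leader draws rows $i_1,\dots,i_\ell$ independently and uniformly, draws $\lambda$ uniformly from $\Delta_\ell$, and plays $\xx=\sum_b\lambda_b\ee_{i_b}$. The policy prescribes the first best response of the reported type. A truthful report yields a true best response to every $\xx$, so the policy is IC.

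Let $F$ be persuadable with payoff range $\rho>0$. The $m\times\ell$ matrix game $D_{ij}=F_{i0}-F_{ij}$ has entries in $[-\rho,\rho]$ and value at least $\rho/(2n)$. As it has $\ell$ columns, it has an optimal row strategy supported on at most $\ell$ rows. Write this strategy as $\sum_b\lambda^*_b\ee_{i^*_b}$, and let $\alpha=1/(2n+2)$. With probability $m^{-\ell}\alpha^{\ell-1}$, we have $i_b=i_b^*$ for all $b$ and $\lambda\in(1-\alpha)\lambda^*+\alpha\Delta_\ell$. In that event,
\[
D(\xx,j)\ge(1-\alpha)\frac{\rho}{2n}-\alpha\rho>0\qquad\text{for all }j\neq0,
\]
so action $0$ is the only best response.
\end{proof}

\section{The Posted-Utility Policy}

\subsection{Proof of Lemma~\ref{lmm:threat}}

\begin{proof}
Let $S_j$ be the span of $\one$ and the $j$-th columns of the types in $\Theta$. Let $d_j=\dim S_j\le d$ and $C_j=S_j\cap\R^m_{\ge0}$. The cone $C_j$ contains a neighborhood of $\one$ in $S_j$. For $\xx\in\R^m_{>0}$, define
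\[
Z_j(\xx)=\int_{C_j}e^{-\langle\rr,\xx\rangle}\,\mathrm{d}\rr,\qquad \gv_j(\xx)=-\nabla\ln Z_j(\xx),
\]
using Lebesgue measure on $S_j$. The integrand decays exponentially on $C_j$, so $Z_j$ is finite, positive and smooth. The vector $\gv_j(\xx)$ is the mean of a random $\rr\in C_j$ with density $e^{-\langle\rr,\xx\rangle}/Z_j(\xx)$. It satisfies
\begin{equation}\label{eq:barrier}
\langle\gv_j(\xx),\xx\rangle=d_j,\qquad\text{and}\qquad
\gv_j(\xx)\ge\frac{\cc}{\langle\cc,\xx\rangle}\ \text{ entrywise for all }\cc\in C_j\setminus\{0\}.
\end{equation}
The identity follows by differentiating $Z_j(t\xx)=t^{-d_j}Z_j(\xx)$ at $t=1$. For the inequality, note that for $t\ge0$ the translate $t\cc+C_j$ lies in $C_j$ and has probability $e^{-t\langle\cc,\xx\rangle}$. Thus $\Pr[r_i\ge tc_i]\ge e^{-t\langle\cc,\xx\rangle}$. If $c_i>0$, integrating over $t$ gives $\mathbb{E}[r_i]\ge c_i/\langle\cc,\xx\rangle$, and if $c_i=0$ this is trivial.

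\paragraph{Answering a given $\yy$.}
For $\eta>0$, let $\xx$ minimize
\[
\sum_jy_j\ln Z_j(\xx)-\eta\sum_i\ln x_i
\]
over the relative interior of $\Delta_m$. A minimizer exists, because $Z_j(\xx)\ge Z_j(\one)$ there and the second term tends to infinity at the boundary. By the first-order condition, there is a $\nu$ such that $\sum_jy_j\gv_j(\xx)_i+\eta/x_i=\nu$ for all $i$. Multiplying by $x_i$ and summing gives $\nu=\sum_jy_jd_j+\eta m$. Hence every entry of $\sum_jy_j\gv_j(\xx)$ is at most $d+\eta m$.

Let $F\in\Theta$ be nondegenerate, and let $\cc_j\in C_j$ be $\ol F\one$ minus its $j$-th column. A strategy $\xx^*$ attaining $\ul F$ has $\langle\cc_j,\xx^*\rangle\ge\ol F-\ul F>0$ for all $j$. By~\eqref{eq:barrier} and the convexity of $t\mapsto1/t$,
\[
d+\eta m\ \ge\ \sum_jy_j\langle\gv_j(\xx),\xx^*\rangle\ \ge\ \sum_jy_j\frac{\langle\cc_j,\xx^*\rangle}{\langle\cc_j,\xx\rangle}\ \ge\ \frac{\ol F-\ul F}{\sum_jy_j\langle\cc_j,\xx\rangle}\ =\ \frac{\ol F-\ul F}{\ol F-F(\xx\otimes\yy)}.
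\]
So $F(\xx\otimes\yy)\le\ol F-(\ol F-\ul F)/(d+\eta m)$. This also holds trivially for degenerate $F$. The strategy $\xx$ does not depend on $F$, so any of its limit points as $\eta\to0$ satisfies $\xx\otimes\yy\in K$.

\paragraph{Answering a report $R$.}
On $\Delta_m\times\Delta_n$, consider the correspondence
\[
(\xx,\yy)\ \mapsto\ \{\xx':\xx'\otimes\yy\in K\}\times\{\yy':\yy'\text{ is supported on }\BR_R(\xx)\}.
\]
It has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. This point gives $\tau(R)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lmm:posted}}

\begin{proof}
Let $f(z)=\max\{F(\phi):\phi\in\Phi,\ L(\phi)\ge z\}$. Mix a distribution attaining $w(F)$, with weight $z/w(F)\le1/d$, and a cell at which $F$ equals $\ol F$. Since $L\ge0$, the mixture gives the leader at least $z$. Therefore
\begin{equation}\label{eq:offer}
f(z)\ \ge\ \ol F-\frac{z}{w(F)}\bigl(\ol F-\ul F\bigr)\ \ge\ \ol F-\frac1d\bigl(\ol F-\ul F\bigr)\ \ge\ \max_{\phi\in K}F(\phi).
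\end{equation}
Every output of $\pi_z$ either has $L(\phi)\ge z$ or lies in $K$. So no report gives the follower more than $f(z)$.

Let $\phi^*$ attain $f(z)$. By linear programming duality, there is a $\beta\ge0$ such that $\phi^*$ maximizes $R=F+\beta L$ over $\Phi$. Thus $\phi^*$ is supported on $A(R)$. On report $R$, the policy then plays a lottery $\phi$ on $A(R)$ with $z\le L(\phi)\le L(\phi^*)$. Since $R(\phi)=R(\phi^*)$,
\[
F(\phi)=R(\phi)-\beta L(\phi)\ge R(\phi^*)-\beta L(\phi^*)=f(z),
\]
so $R$ is optimal. If $F$ is nondegenerate and $w(F)>dz$, the second inequality in~\eqref{eq:offer} is strict, and no report that triggers the threat is optimal.
\end{proof}

\section{Optimality and Implementation}

\begin{Lemma}\label{lmm:envelope}
Let $M$ be a menu, and let $\phi^0\in M$ satisfy $L(\phi^0)\le v$. Let $C$ be a nonnegative matrix and put $F_\beta=-C-\beta L$. Then, for every $B>0$,
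\[
\int_0^Bu_M(F_\beta)\,\mathrm{d}\beta\le C(\phi^0)+Bv .
\]
\end{Lemma}

\begin{proof}
The function $\psi(\beta)=\min_{\phi\in M}\{C(\phi)+\beta L(\phi)\}$ is concave and Lipschitz. The minimizers are the optimal points of $F_\beta$, so $u_M(F_\beta)$ is a supergradient of $\psi$ at $\beta$. The integral therefore equals $\psi(B)-\psi(0)$. Finally, $\psi(0)\ge0$ and $\psi(B)\le C(\phi^0)+Bv$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
Fix a menu $M$ and a point $\phi^0\in M$ with $L(\phi^0)\le v$. By~\eqref{eq:P}, $P_d(H)=d\,P_1(H/d)$ and $P_1$ is increasing.

\paragraph{Part (i).}
Let row $i_0$ contain the payoff $U$. It also contains a payoff of at most $v$, as every row does. Some row $i\ne i_0$ has probability at most $1/(m-1)$ under $\phi^0$. Let $C$ be $1$ in row $i$ and $0$ elsewhere.

Let $0<\beta\le1/v$. Playing row $i$ shows that $\ul{F_\beta}\le-1$. Since $\min\{U,1/\beta\}\in[v,U]$, some lottery on row $i_0$ gives the leader exactly this amount, and it gives $F_\beta$ at least $-1$. Hence $w(F_\beta)\ge\min\{U,1/\beta\}$.

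Put $\mu=\min\{H,m-1\}$ and $B=1/(\mu v)\in[1/U,1/v]$. We have $\int_0^B\min\{U,1/\beta\}\,\mathrm{d}\beta=1+\ln(H/\mu)$, so Lemma~\ref{lmm:envelope} gives
\[
\EoP^+(M)\cdot\bigl(1+\ln(H/\mu)\bigr)\le\frac1{m-1}+\frac1\mu\le\frac2\mu .
\]
Thus $\EoP^+(M)\le2/P_{m-1}(H)$. The claim follows from $P_m(H)\le\frac{m}{m-1}P_{m-1}(H)\le2P_{m-1}(H)$.

\paragraph{Part (ii).}
Let $L_{11}=L_{22}=H$, and let all other entries be $1$. Then $U=H$, and $v=1$ because $n\ge3$. Some row $i$ has probability at most $1/m$ under $\phi^0$. Choose $i'\in\{1,2\}\setminus\{i\}$. Let $C$ be $1$ in the cells $(i,j)$ with $j\ne i'$, and $0$ elsewhere.

For $\beta\ge0$, let $s=1/(1+\beta(H-1))$ and $\xx=(1-s)\ee_i+s\ee_{i'}$. Then
\[
F_\beta(\xx,i')=-\beta\bigl(1+s(H-1)\bigr)=-\beta-(1-s)\ \ge\ F_\beta(\xx,j)\qquad\text{for all }j\ne i'.
\]
So $\hat u(F_\beta)\ge L(\xx,i')\ge sH\ge H/(1+\beta H)$. Lemma~\ref{lmm:envelope} gives
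\[
\EoP(M)\cdot\ln(1+BH)\le\frac1m+B\qquad\text{for all }B>0 .
\]
Write $y=H/m$. With $B=1/m$, we get $\EoP(M)\le2/(m\ln(1+y))$. This is at most $4/P_m(H)$, because $\ln(1+y)\ge y/2$ for $y\le1$ and $(1+y)^2\ge ey$ for $y>1$. For $y\to\infty$, take $B=1/(m\ln y)$ to get
\[
\EoP(M)\le\frac{1+1/\ln y}{m\ln(1+y/\ln y)}=\frac{1+o(1)}{P_m(H)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repeated}}

\begin{proof}
We use Blackwell's theorem~\cite{blackwell} in the following form. Let $K\subseteq\Phi$ be closed and convex, and suppose that for each $\yy$ some $\xx$ has $\xx\otimes\yy\in K$. Then there is a deterministic rule for choosing $\xx_t$ from $j_1,\dots,j_{t-1}$ such that, for every sequence of follower actions and every $t$, the point $\frac1t\sum_{s\le t}\xx_s\otimes\ee_{j_s}$ is within Euclidean distance $2/\sqrt t$ of $K$. By Lemma~\ref{lmm:threat}, this applies to our set $K$. To \emph{punish} means to start this rule and follow it in all remaining rounds.

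\paragraph{The algorithm.}
The leader first performs the random draw in Step~1 of Algorithm~\ref{alg:posted}. In the maximin case, she plays a fixed maximin strategy throughout. Otherwise she proceeds as follows.
\begin{enumerate}
\item In round $1$, she reveals $z$ through a fixed injective map from thresholds to mixed strategies other than that maximin strategy.
\item In the next $\lceil2\log_2(mn)\rceil$ rounds, she plays a fixed strategy and reads one bit per round, namely whether the follower plays his first action. A fixed surjective map turns the bits into a pair of cells.
\item If neither cell has $L_{ij}\ge z$, she punishes. Otherwise, let $\phi$ be a mixture of the two cells that minimizes $L(\phi)$ subject to $L(\phi)\ge z$. She schedules the two cells so that, in every prefix of the schedule, their counts are within $1$ of the proportions given by $\phi$.
\item In each later round she plays the scheduled row. Once the follower fails to play the scheduled column, she punishes.
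\end{enumerate}

\paragraph{The follower's play.}
Fix a nondegenerate $F\in\Theta$ and a threshold $z<w(F)/d$. By~\eqref{eq:offer},
\[
\sigma=f(z)-\max_{\phi\in K}F(\phi)>0 .
\]
Below, the implicit constants depend only on $F$ and $L$. Suppose that the follower complies with the schedule for $T'$ rounds. The scheduled mixture is worth at most $f(z)$ to him, and all but $O(1)$ of the other rounds are spent on punishment. His total payoff is therefore at most
\[
T'f(z)+(T-T')\bigl(f(z)-\sigma\bigr)+O(\sqrt T).
\]
On the other hand, take $\beta$ from Lemma~\ref{lmm:posted}. He can name the cells of $A(F+\beta L)$ with the largest and the smallest leader payoff. The scheduled mixture then gives both players the same utilities as $\pi_z(F+\beta L)$, so complying to the end earns him at least $Tf(z)-O(1)$.

Hence any play that is optimal given $z$ has $T-T'=O(\sqrt T/\sigma)$. The leader's total payoff is then at least $T'z-O(1)$, so her average payoff has limit inferior at least $z$. An optimal follower strategy is optimal given almost every $z$. The leader's payoffs are nonnegative, so Fatou's lemma and the integral in the proof of Theorem~\ref{thm:main} complete the proof.
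\end{proof}

\end{document}
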